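\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}

\title{\LARGE\bf Output Containment of Heterogeneous Linear Multiagent Systems Against Composite Attacks: Exact Solvability Conditions on Known Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui et al. obtained output containment with a nonzero ultimate bound under denial-of-service (DoS), false-data injection, camouflage, and actuation attacks. They assumed a digital twin layer (TL) that cannot be falsified, DoS of limited duration, and actuation attacks with bounded derivatives. We remove these three restrictions. The attacker may falsify any set of TL links from a known family, jam every other link in any nonpermanent way, and inject locally bounded actuation signals of arbitrary growth. We assume a known digraph, local state feedback, noise-free data, and the usual conditions of linear output regulation. For each of three objectives we give a necessary and sufficient graph condition. Approaching the convex hull of the leader outputs is governed by the number of nonvanishing singular values of the leaders' output map. Tracking a fixed convex combination is governed by their observability rank. Tracking the combination prescribed by the Laplacian requires a pairwise path condition. When the relevant condition holds, the error tends to zero, exponentially for the last two objectives; the first may require unbounded inputs. When it fails, no well-posed deterministic protocol without message authentication has an ultimate bound independent of the leaders' initial states. For a secure TL all three conditions hold, so the earlier ultimate bound is replaced by zero.
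\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} containment control, the followers of a multiagent system (MAS) must move into the convex hull of several leaders. For heterogeneous linear agents, this is usually done by combining a distributed observer with the regulator equations \cite{haghshenas}. Cui, Cao, Basin, Shen, Huang, and Gong \cite{cui} studied the problem under four simultaneous attacks: denial of service (DoS), false-data injection (FDI), camouflage, and actuation attacks. They placed the observers on a twin layer (TL) and the local controllers on a cyber-physical layer (CPL). Their main result \cite[Theorem 4]{cui} states that the containment error is uniformly ultimately bounded (UUB), with a bound proportional to a known bound on the derivative of the actuation attack. FDI and camouflage are handled by assuming that they do not reach the TL.

The DoS attacks in \cite{cui} cut all links together and occupy a limited fraction of time. For attacks of the same kind, Cao et al. \cite{cao} achieved fixed-time output regulation with one leader. Le-Phan et al. \cite{lephan} allowed asynchronous jamming of individual links in a formation problem, again with a duration bound.

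For actuation attacks, Wang et al. \cite{wang} obtained UUB containment under signals of at most exponential growth. Nematollahi et al. \cite{nema} treated state- and input-correlated attacks together with bounded exogenous ones, and obtained practical containment of minimum-phase followers. These papers also address matters that we do not, namely collision avoidance and additive injection into the observer dynamics in \cite{wang}, and leaders without a model in \cite{nema}.

Falsified messages have mostly been studied through particular filtering algorithms. Yan and Wen \cite{yan} gave sufficient graph conditions for containment of first- and second-order agents. Santilli et al. \cite{santilli} drove anonymous robots into a hypercube determined by the leaders. Gong et al. \cite{gong} admitted Byzantine TL links in output consensus, and Yuan and Ishii \cite{yuan} found tight conditions for a multi-hop leader-follower consensus algorithm. In distributed computing, Dolev \cite{dolev} and Kumar et al. \cite{kumar} determined when the message of a given sender can be recovered. Helly-type thresholds for vector consensus on complete graphs are due to Vaidya and Garg \cite{vg} and Mendes and Herlihy \cite{mh}.

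These works do not say which networks admit output containment of dynamic leaders when the TL is falsified, or how the answer depends on the leader dynamics. We settle this for a known digraph, local state feedback, and noise-free, unauthenticated messages, under Assumptions \ref{a1}--\ref{a6} below. The contributions are as follows.
\begin{enumerate}
\item We give exact solvability conditions for three containment objectives (Theorem \ref{t4}). Necessity holds against all well-posed deterministic protocols, and it excludes every ultimate bound that is independent of the leaders' initial states. Two different ranks of the leader model appear, according to whether the convex weights may vary in time.
\item DoS and actuation attacks do not change these conditions. It is enough that no unfalsified link is jammed forever, and that the actuation attacks are locally bounded and preserve the control direction. No bound on either attack enters the design.
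\item In the model of \cite{cui}, we obtain exponential convergence of the same containment error to zero, with the duration and derivative bounds removed (Corollary \ref{c1}).
\end{enumerate}

Several of our tools are classical. They are path-labelled relaying \cite{psl,dolev}, adversary structures \cite{hm}, intersections of candidate hulls \cite{vg,mh}, and covering arguments \cite{flm}. The local compensator combines an integral sliding variable \cite{utkin} with funnel feedback \cite{irs,lee}, a combination close to that of \cite{obeid}. What we add is the characterization, including its dependence on the leader model, and a protocol that attains it.

\noindent\textbf{Notations:} $\mathbf I[m,n]=\{m,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm or its induced norm, $\co$ is the convex hull, and $B^+$ is the Moore--Penrose inverse. The $j$th largest singular value is $\sigma_j(\cdot)$, taken to be zero when $j$ exceeds either dimension. An equivalence relation is \emph{total} if it has only one class.

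\section{Preliminaries}
\subsection{Graph Theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite digraph without loops and with positive link weights. Parallel links are allowed. The nodes are the followers $\mathcal F=\mathbf I[1,N]$ and the leaders $\mathcal L=\mathbf I[N+1,N+M]$, and no link enters a leader. A link from $v'$ to $v$ is written $\ell:v'\to v$, and $v$ is its head.

A walk may repeat links, and it is \emph{trivial} if it has none. We say that $v'$ \emph{reaches} $v$ if a walk, possibly trivial, leads from $v'$ to $v$. For $U\subseteq\mathcal E$, the graph $\mathcal G-U$ is obtained by deleting the links in $U$.

\subsection{Lemmas and Definitions}
Fix a nonempty family $\mathcal Z$ of subsets of $\mathcal E$. Its members will be the sets of links that the attacker can falsify.

\begin{definition}\label{d1}
Let $m\ge1$ and $Z_0,\dots,Z_m\in\mathcal Z$, with repetitions allowed. A family $(\sim_v)_{v\in\mathcal V}$ of equivalence relations on $\mathbf I[0,m]$ is \emph{closed} if, for every link $\ell:v'\to v$,
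\begin{equation}\label{closed}
a\sim_v b\ \text{ and }\ \ell\notin Z_a\cup Z_b\quad\Longrightarrow\quad a\sim_{v'}b.
\end{equation}
Follower $i$ is \emph{$m$-resilient} if, for all such $Z_0,\dots,Z_m$, every closed family that is total at $i$ is total at some leader. It is \emph{fully resilient} if every leader that reaches $i$ in $\mathcal G$ also reaches $i$ in $\mathcal G-(Z\cup Z')$, for all $Z,Z'\in\mathcal Z$.
\end{definition}

One may think of $m+1$ runs, with $Z_a$ falsified in run $a$, and read $a\sim_vb$ as ``$v$ has the same data in runs $a$ and $b$''.

\begin{lemma}\label{l1}
Let $i$ be reached by some leader.
\begin{enumerate}
\item[(a)] If $i$ is fully resilient, or if no union of $m+1$ members of $\mathcal Z$ disconnects $i$ from all leaders, then $i$ is $m$-resilient.
\item[(b)] $i$ is $1$-resilient if and only if no union of two members of $\mathcal Z$ disconnects $i$ from all leaders.
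\item[(c)] If $i$ is $(m+1)$-resilient, then it is $m$-resilient.
\end{enumerate}
\end{lemma}

\textbf{Proof.} By \eqref{closed}, the relation $a\sim b$ passes backward along every walk that avoids $Z_a\cup Z_b$. This proves (a) and the ``if'' part of (b). For $m=1$, the family that is total exactly at the nodes reaching $i$ in $\mathcal G-(Z_0\cup Z_1)$ is closed. This proves the rest of (b). For (c), extend a closed family on $\mathbf I[0,m]$ by setting $Z_{m+1}=Z_m$ and placing $m+1$ in the class of $m$ at every node. The extension is closed and is total at the same nodes. \hfill$\blacksquare$

\begin{lemma}[Helly's theorem]\label{helly}
A finite nonempty family of convex sets in an $m$-dimensional real vector space has a common point if every subfamily of at most $m+1$ sets has one.
\end{lemma}

\begin{definition}\label{d2}
For $S\in\mathbb R^{q\times q}$ and $R\in\mathbb R^{p\times q}$, let $\mathcal O$ be the observability matrix of $(R,S)$. The \emph{observability rank} $d$ and the \emph{persistent rank} $r$ are
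\begin{equation}
d=\rank\mathcal O,\quad r=\#\Big\{j:\limsup_{t\to\infty}\sigma_j(R\ee^{St})>0\Big\}.
\end{equation}
\end{definition}

Clearly $r\le\rank R\le d\le q$. If $\ee^{-St}$ is bounded for $t\ge0$, then $r=\rank R$, because $\sigma_j(R)\le\sigma_j(R\ee^{St})\|\ee^{-St}\|$.

\begin{lemma}\label{l3}
Suppose that $R\ne0$ and that $S$ has no eigenvalue with negative real part. Then $r\ge1$. Moreover, there are $c>0$, times $t_n\to\infty$, and subspaces $V_{\rm W},V_{\rm H}\subseteq\mathbb R^q$ of dimensions $d$ and $r$ such that
\begin{align}
\limsup_{t\to\infty}\|R\ee^{St}z\|&\ge c\|z\|,\quad z\in V_{\rm W},\label{vw}\\
\|R\ee^{St_n}z\|&\ge c\|z\|,\quad z\in V_{\rm H},\ n\ge1.\label{vh}
\end{align}
\end{lemma}

\textbf{Proof.} The subspace $\{z:R\ee^{St}z\to0\}$ is invariant under every $\ee^{S\tau}$, and hence under $S$. Each of its elements therefore satisfies $\mathcal O\ee^{St}z\to0$, that is, $\ee^{St}z\to0$ in $\mathbb R^q/\ker\mathcal O$. The map induced by $S$ on this quotient has no eigenvalue with negative real part, so $z\in\ker\mathcal O$.

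Take $V_{\rm W}=(\ker\mathcal O)^\perp$. The left side of \eqref{vw} is then a norm on the subspace of $V_{\rm W}$ where it is finite. Equivalence of norms gives \eqref{vw}, and in particular $r\ge1$.

Next choose $t_n\to\infty$ with $\sigma_r(R\ee^{St_n})\ge2c$, decreasing $c$ if necessary. Let $E_n\in\mathbb R^{q\times r}$ contain the first $r$ right singular vectors of $R\ee^{St_n}$. After passing to a subsequence, $\|E_n-E\|\le1/2$ for all $n$, where $E$ has orthonormal columns. For $z\in V_{\rm H}:=\operatorname{im}E$ we get $\|R\ee^{St_n}z\|\ge2c\|E_n^\T z\|\ge c\|z\|$. \hfill$\blacksquare$

\section{System Setup and Problem Statement}
This section describes the agents, the enlarged class of attacks, and the three objectives.

\subsection{MAS Group Model}
As in \cite{cui}, the leaders and followers obey
\begin{align}
\dot x_k&=Sx_k,& y_k&=Rx_k,& k&\in\mathcal L,\label{leader}\\
\dot x_i&=A_ix_i+B_i\bar u_i,& y_i&=C_ix_i,& i&\in\mathcal F,\label{follower}
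\end{align}
where $x_k\in\mathbb R^q$, $x_i\in\mathbb R^{n_i}$, all outputs lie in $\mathbb R^p$, and $\bar u_i$ is the input that reaches the plant. Follower $i$ measures $x_i$. It knows its own matrices, $q$, $\mathcal G$, and $\mathcal Z$, but it does not know $S$ or $R$.

\begin{assumption}\label{a1}
Every follower is reached by some leader.
\end{assumption}
\begin{assumption}\label{a2}
$S$ has no eigenvalue with negative real part, and $R\ne0$.
\end{assumption}
\begin{assumption}\label{a3}
Every pair $(A_i,B_i)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{a4}
For every $i\in\mathcal F$, the matrix
\begin{equation}
\mathcal P_i(\lambda)=\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&0\end{bmatrix}
\end{equation}
has rank $n_i+p$ at every eigenvalue $\lambda$ of $S$.
\end{assumption}

\begin{remark}
These are Assumptions 1--4 of \cite{cui}, with detectability dropped and the trivial case $R=0$ excluded. By \cite[Theorem 1.9]{huang}, Assumption \ref{a4} implies that the regulator equations
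\begin{equation}\label{reg}
A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=R
\end{equation}
have a solution. \hfill$\square$
\end{remark}

\subsection{Attack Descriptions}
All links of the CPL may be falsified. They carry no usable information, so we omit them and let $\mathcal G$ be the graph of the TL. The attacker knows the protocol and all states.

\emph{1) FDI attacks:} The attacker chooses a set $Z^*\in\mathcal Z$, unknown to the agents. On these links it may deliver arbitrary messages or none. Messages carry no signatures. The secure TL of \cite{cui} is the case $\mathcal Z=\{\emptyset\}$.

\emph{2) Camouflage attacks:} Some nodes of $\mathcal L$ may be impostors, in which case all their outgoing links belong to $Z^*$. The set of genuine leaders is $\mathcal L^*$. A captured follower twin is modeled in the same way. Statements about follower $i$ presuppose that its own twin is not captured.

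\emph{3) DoS attacks:} Each link $\ell$ delivers packets only at a set $\mathcal T_\ell\subset(0,\infty)$ of instants. The attacker chooses this set, which has finitely many points in each bounded interval.

\begin{assumption}\label{a5}
$\mathcal T_\ell$ is unbounded for every $\ell\notin Z^*$.
\end{assumption}

\emph{4) Actuation attacks:} The command $u_i$ is replaced by
\begin{equation}
\bar u_i=\Lambda_i(t)u_i+\chi_i(t,x_i).
\end{equation}

\begin{assumption}\label{a6}
$\Lambda_i$ and $\chi_i$ are measurable in $t$ and bounded on bounded sets, and $\chi_i$ is continuous in $x_i$. For every $T$ there is $\delta>0$ such that $\xi^\T\Lambda_i(t)\xi\ge\delta\|\xi\|^2$ for all $\xi$ and all $t\le T$.
\end{assumption}

\begin{remark}
The duration bound of \cite{cui} leaves attack-free intervals at arbitrarily late times. Reading each link at the first free instant from each positive integer time on therefore gives Assumption \ref{a5}. The actuation attacks of \cite{cui} are the case $\Lambda_i=I$, $\chi_i=\chi_i(t)$, with $\dot\chi_i$ bounded. \hfill$\square$
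\end{remark}

\subsection{Problem Statement}
Let $a_{ij}$ and $g_{ik}$ be the total weights of the links to $i$ from follower $j$ and from leader $k$. Define $\bar\Psi\in\mathbb R^{N\times N}$ by $\bar\Psi_{ij}=-a_{ij}$ for $j\ne i$ and $\bar\Psi_{ii}=\sum_ja_{ij}+\sum_kg_{ik}$. The containment error of \cite{cui} has the components
\begin{equation}\label{err}
e_i=y_i-\sum_{k\in\mathcal L}\bar\alpha_{ki}y_k,\qquad \bar\alpha_{ki}=\sum_{j\in\mathcal F}(\bar\Psi^{-1})_{ij}g_{jk}.
\end{equation}
Here $\bar\alpha_{ki}$ is the probability that a random walk from $i$, following links backward in proportion to their weights, ends at $k$. Under Assumption \ref{a1}, these numbers are nonnegative and sum to one, and $\bar\alpha_{ki}>0$ exactly when $k$ reaches $i$.

We consider three objectives for follower $i$, in order of increasing strength. Each has its own error.
\begin{enumerate}
\item[(H)] \emph{Hull:} $\dist\big(y_i(t),\co\{y_k(t):k\in\mathcal L^*\}\big)$.
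\item[(W)] \emph{Fixed weights:} $\|y_i(t)-\sum_{k\in\mathcal L^*}\alpha_{ki}y_k(t)\|$, for some constant convex weights that may depend on the run.
\item[(N)] \emph{Nominal weights:} $\|e_i(t)\|$.
\end{enumerate}
Objective (W) corresponds to \cite[Definition 4]{cui}, and (N) is the objective of Problem ACMCA in \cite{cui}.

A \emph{protocol} gives each agent a deterministic causal rule. The rule produces the agent's outgoing signals, and its command if it is a follower, from its own state and its incoming signals. As in \cite{flm}, protocols must be \emph{well posed}, in the following sense. Take finitely many copies of the agents. For each link $\ell:v'\to v$, feed each copy of $v$ with the $\ell$-signal of some copy of $v'$. Without actuation attacks, the resulting system must have a solution on $[0,\infty)$. Packet protocols whose agents have no finite escape time, including ours, have this property.

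\noindent\textbf{Problem ECCA} (Exact Containment under Composite Attacks): An objective is \emph{attained with bound $\bar e$} if the upper limit of its error is at most $\bar e$, for all initial states of \eqref{leader}--\eqref{follower} and all admissible attacks. For each objective, determine when a finite bound can be attained, and attain the bound zero whenever this is possible.

\section{Main Results}
We will show that the exact conditions are
\begin{equation}\label{cond}
\begin{aligned}
&\text{for (H):}&& i\text{ is $r$-resilient},\\
&\text{for (W):}&& i\text{ is $d$-resilient},\\
&\text{for (N):}&& i\text{ is fully resilient}.
\end{aligned}
\end{equation}
First, the twins relay the leader data along selected walks and test hypotheses about the falsified links. Second, each twin builds a reference that is safe under all surviving hypotheses. Third, a controller on the CPL tracks this reference despite the actuation attack. Finally, we prove that \eqref{cond} is necessary.

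\subsection{Relay Observers for the Leader Dynamics and States}
A \emph{record} is a triple $(\hat S,\hat R,z)$, where $\hat S$ and $\hat R$ have the sizes of $S$ and $R$, and $z$ solves $\dot z=\hat Sz$. It is stored and sent as the two matrices and the current value of $z$. Two records that agree at one instant agree at all instants, so no common clock is needed.

Let $U$ be a union of $q+1$ members of $\mathcal Z$, with repetitions allowed. Whenever $v$ reaches $v'$ in $\mathcal G-U$, fix a shortest path $\pi_U(v,v')$ in that graph. We define walks called \emph{$U$-words} by induction:
\begin{itemize}
\item The words of order $0$ are the trivial walks at the leaders.
\item Let $w$ be a word of order $j$ that ends at $v$, and let $\ell\in U$ start at $v'$. If $\pi_U(v,v')$ exists, then $w\,\pi_U(v,v')\,\ell$ is a word of order $j+1$.
\end{itemize}
A \emph{route to $i$} is a walk $w\,\pi_U(v,i)$, where $U$ is any such union and $w$ is a $U$-word of order at most $q|U|$ that ends at $v$. The routes to $i$ form a finite set $\mathcal W_i$.

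For every nontrivial prefix $w$ of a route to any follower, including the route itself, the last node of $w$ keeps a register $\varrho_w$. These registers are initially empty. The trivial walk at leader $k$ has $\varrho_k=(S,R,x_k)$. A packet lists the registers of its sender, with their labels, as they stood just before delivery. The update rule is:
\begin{quote}
If $\varrho_{w\ell}$ is empty and a packet on $\ell$ lists a record under the label $w$, write that record into $\varrho_{w\ell}$. Never overwrite a register.
\end{quote}

The \emph{$Z$-stem} of a walk from leader $k$ is the prefix that ends with its last traversal of a link in $Z$. If the walk avoids $Z$, its stem is the trivial walk at $k$. Let $X_Z$ be the set of records held on those routes in $\mathcal W_i$ that avoid $Z$. Follower $i$ calls a hypothesis $Z\in\mathcal Z$ \emph{consistent} if:
\begin{enumerate}
\item routes in $\mathcal W_i$ with the same $Z$-stem have the same content, where ``empty'' counts as a content;
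\item no route in $\mathcal W_i$ that avoids $Z$ is empty, and all records in $X_Z$ have the same pair $(\hat S,\hat R)$.
\end{enumerate}

\begin{theorem}\label{t1}
Suppose that Assumption \ref{a5} holds.
\begin{enumerate}
\item[(a)] After a finite time, the registers of $i$ no longer change. From then on $Z^*$ is consistent, and every route from $k$ to $i$ that avoids $Z^*$ holds $(S,R,x_k)$, with $k\in\mathcal L^*$.
\item[(b)] Let $i$ be $m$-resilient, where $1\le m\le q$. Whatever the registers contain, any consistent hypotheses $Z_0,\dots,Z_m$ satisfy $X_{Z_0}\cap\dots\cap X_{Z_m}\ne\emptyset$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} (a) The uncaptured twins have finitely many registers, and each is written at most once. Consider a register $\varrho_{w\ell}$ of such a twin, with $\ell\notin Z^*$. The sender on $\ell$ is neither captured nor an impostor. Hence $\varrho_{w\ell}$ can only receive the record in $\varrho_w$. By Assumption \ref{a5}, it does receive it if $\varrho_w$ is ever nonempty. The final contents therefore satisfy $\varrho_{w\ell}=\varrho_w$. Applying this along a route shows that its final content equals that of its $Z^*$-stem. All claims in (a) follow.

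(b) Put $U=Z_0\cup\dots\cup Z_m$. For any walk $w$ from a leader, let $\varrho^a(w)$ be the common content of the routes in $\mathcal W_i$ that have the same $Z_a$-stem as $w$. If there is no such route, let $\varrho^a(w)=\ast_a$, where $\ast_0,\dots,\ast_m$ are distinct new symbols. Appending links outside $Z_a$ to $w$ does not change $\varrho^a(w)$.

For $j\ge0$ and $v\in\mathcal V$, write $a\sim^j_vb$ if $\varrho^a(w)=\varrho^b(w)$ for every $U$-word $w$ of order at most $j$ whose last node reaches $v$ in $\mathcal G-U$. These are equivalence relations, and $\sim_v^{j+1}$ refines $\sim_v^j$. The links in $U$ have at most $|U|$ heads, and the relation at each head can be strictly refined at most $m$ times. Hence there is $j\le m|U|$ such that
\begin{equation}\label{stab}
{\sim_v^{j+1}}={\sim_v^{j}}\quad\text{for every head $v$ of a link in $U$.}
\end{equation}

The relation $\sim_i^j$ is total. Indeed, let $w$ be a word of order at most $j\le q|U|$ whose last node $v$ reaches $i$ in $\mathcal G-U$. Then $w\,\pi_U(v,i)\in\mathcal W_i$, and the content of this route equals $\varrho^a(w)$ for every $a$.

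The family $(\sim_v^j)$ is also closed. To see this, let $\ell:v'\to v$ lie outside $Z_a\cup Z_b$, and let $a\sim_v^jb$. Take a word $w$ of order at most $j$ whose last node $v''$ reaches $v'$ in $\mathcal G-U$. If $\ell\notin U$, then $v''$ also reaches $v$ in $\mathcal G-U$, so $\varrho^a(w)=\varrho^b(w)$. If $\ell\in U$, then $w'=w\,\pi_U(v'',v')\,\ell$ is a word of order at most $j+1$ that ends at $v$. The appended links avoid $Z_a\cup Z_b$, so \eqref{stab} gives
\[
\varrho^a(w)=\varrho^a(w')=\varrho^b(w')=\varrho^b(w).
\]
In both cases we conclude that $a\sim_{v'}^jb$.

By resilience, $\sim_k^j$ is total for some leader $k$. The trivial walk at $k$ then gives $\varrho^0(k)=\dots=\varrho^m(k)$. Since $m\ge1$, this value is none of the symbols $\ast_a$. For each $a$, it is therefore the content of a route that avoids $Z_a$. By consistency it is a record, and it belongs to every $X_{Z_a}$. \hfill$\blacksquare$

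\begin{remark}\label{rsize}
Unlike reliable transmission \cite{dolev,kumar}, Theorem \ref{t1} does not require that the state of any one leader can be recovered. The protocol is also smaller than relaying along all walks. Let $\mathcal Z$ consist of all sets of at most $f$ links, and put $h=(q+1)f$. There are at most $(|\mathcal E|+1)^h$ sets $U$. Each gives at most $M(h+1)^{qh}$ routes to $i$, of length at most $(qh+1)(N+1)$. For fixed $f$ and $q$, the number of registers is thus polynomial in the size of the network, although the bound grows rapidly with $f$ and $q$. \hfill$\square$
\end{remark}

\subsection{Design of Resilient Reference Generators}
The twin of follower $i$ maintains a \emph{reference} $(x_i^*,u_i^*)$, which is initially zero. Between updates, the reference is smooth and satisfies
\begin{equation}\label{ref}
\dot x_i^*=A_ix_i^*+B_iu_i^*,\qquad y_i^*=C_ix_i^*.
\end{equation}
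An update is attempted at each instant $\tau_0$ at which a route in $\mathcal W_i$ is written. It requires that some hypothesis is consistent, and that the sets $X_Z$ of all consistent hypotheses are nonempty and carry one pair $(\hat S,\hat R)$. If this fails, or if a step below cannot be carried out, the old reference is kept. In the following rules, $Z$ ranges over the consistent hypotheses, and $z\in X_Z$ abbreviates $(\hat S,\hat R,z)\in X_Z$.

\emph{Rule for (N).} Pick one $Z$. For each leader $k$ that reaches $i$, read $z_k$ from a route from $k$ that avoids $Z$. Set $\zeta_i=\sum_k\bar\alpha_{ki}z_k$.

\emph{Rule for (W).} Let $P$ be the orthogonal projector onto the row space of the observability matrix of $(\hat R,\hat S)$. Let $\zeta_i$ solve $\dot\zeta_i=\hat S\zeta_i$, where $\zeta_i(\tau_0)$ is the point of least norm in
\begin{equation}\label{safe}
\bigcap_Z\co\{Pz(\tau_0):z\in X_Z\}.
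\end{equation}

In both of these rules, solve \eqref{reg} with $(\hat S,\hat R)$ in place of $(S,R)$, and set $x_i^*=\Pi_i\zeta_i$ and $u_i^*=\Gamma_i\zeta_i$.

\emph{Rule for (H).} The stored records determine, for all $t\ge\tau_0$, the function
\begin{equation}
D(t,y)=\max_Z\dist\big(y,\co\{\hat Rz(t):z\in X_Z\}\big).
\end{equation}
Choose $\tau_0<\tau_1<\cdots\to\infty$ so that each of the finitely many functions $\hat Rz$ oscillates by at most $\ee^{\tau_0-\tau_n}$ on $[\tau_n,\tau_{n+1}]$. Such a grid exists by uniform continuity on unit intervals. Let $o_n$ be the least-norm minimizer of $D(\tau_n,\cdot)$. On $[\tau_n,\tau_{n+1}]$, let $y_i^*$ move smoothly along the segment from $o_n$ to $o_{n+1}$, with all derivatives zero at both ends.

It remains to realize this output. By Assumption \ref{a4}, some $(n_i+p)\times(n_i+p)$ submatrix of $\mathcal P_i(\lambda)$ has a determinant $\varphi(\lambda)$ that is not the zero polynomial. Its adjugate yields real polynomial matrices $G$ and $H$ with
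\[
(A_i-\lambda I)G(\lambda)+B_iH(\lambda)=0,\quad C_iG(\lambda)=\varphi(\lambda)I_p.
\]
Solve $\varphi(\frac{\rm d}{{\rm d}t})\vartheta=y_i^*$ with zero initial data, and set $x_i^*=G(\frac{\rm d}{{\rm d}t})\vartheta$ and $u_i^*=H(\frac{\rm d}{{\rm d}t})\vartheta$. Then \eqref{ref} holds.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}, \ref{a2}, \ref{a4}, and \ref{a5} hold, and that $i$ satisfies \eqref{cond} for the chosen objective. Then the reference is updated finitely many times. After the last update, the error of that objective, evaluated with $y_i^*$ in place of $y_i$, is identically zero for (W) and (N), and it tends to zero for (H).
\end{theorem}

\textbf{Proof.} In each case, $i$ is $1$-resilient by Lemmas \ref{l1} and \ref{l3}. Consider the final register contents. By Theorem \ref{t1}, $Z^*$ is consistent, and $X_Z$ meets $X_{Z^*}$ for every consistent $Z$. So all these sets are nonempty and carry the true pair $(S,R)$. In particular, some route is written. Let $\tau_0$ be the last instant at which this happens. The requirements for an update hold at $\tau_0$, and \eqref{reg} is solvable.

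For (N), let $k$ reach $i$. By full resilience, the route $\pi_{Z\cup Z^*}(k,i)$ exists. It avoids $Z^*$, so it holds $(S,R,x_k)$. It also avoids $Z$, so consistency of $Z$ gives $z_k=x_k$. Hence $y_i^*=R\zeta_i=\sum_k\bar\alpha_{ki}y_k$.

For (W), the sets in \eqref{safe} lie in a space of dimension $d$. Any $d+1$ of them meet, by Theorem \ref{t1}(b), so \eqref{safe} is nonempty by Lemma \ref{helly}. Since $Z^*$ is among the hypotheses,
\[
\zeta_i(\tau_0)=P\sum_{k\in\mathcal L^*}\alpha_{ki}x_k(\tau_0)
\]
for some convex weights. As $R\ee^{St}P=R\ee^{St}$, it follows that $y_i^*=\sum_k\alpha_{ki}y_k$ for all $t\ge\tau_0$.

For (H), fix $t$, and let $Q$ be the orthogonal projector onto the span of the first $r$ left singular vectors of $R\ee^{St}$. By Theorem \ref{t1}(b) and Lemma \ref{helly}, now in dimension $r$, the sets $\co\{QRz(t):z\in X_Z\}$ have a common point. Let $\bar z$ be the largest value of $\|z(0)\|$ among the records in the sets $X_Z$. Since $\|(I-Q)R\ee^{St}\|=\sigma_{r+1}(R\ee^{St})$, we obtain
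\begin{equation}
D^*(t):=\min_yD(t,y)\le\bar z\,\sigma_{r+1}(R\ee^{St}).
\end{equation}
The right side tends to zero by the definition of $r$. For $t\in[\tau_n,\tau_{n+1}]$, convexity of $D(t,\cdot)$ and the choice of the grid give
\[
D(t,y_i^*(t))\le\max\{D^*(\tau_n),D^*(\tau_{n+1})\}+\ee^{\tau_0-\tau_n}.
\]
Thus $D(t,y_i^*(t))\to0$. The term $Z=Z^*$ in $D$ is at least the distance to the hull of the genuine leaders, which completes the proof. \hfill$\blacksquare$

\begin{remark}\label{rtime}
The time of the last update depends on the attack, as it must when DoS is unrestricted. Suppose instead that each unfalsified link is known to deliver in every interval $(t,t+\Delta]$, and that the twins share a time origin. Then each register with a label of length $n$ can be sealed after time $n\Delta$. The identity $\varrho_{w\ell}=\varrho_w$ in the proof of Theorem \ref{t1} still holds, and all updates end by $\Delta$ times the largest route length. \hfill$\square$
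\end{remark}

\subsection{Decentralized Resilient Controller Design}
Choose $K_i$ so that $\bar A_i=A_i+B_iK_i$ satisfies $\|\ee^{\bar A_it}\|\le c_i\ee^{-\gamma_it}$ for $t\ge0$, with $\gamma_i>0$. Fix any $\omega_i>0$ and $\beta_i>\gamma_i$, and put $\psi_i(t)=\omega_i\ee^{-\beta_it}$. The controller on the CPL is
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=u_i^0-\hat\chi_i,& u_i^0&=u_i^*+K_i(\eta_i-x_i^*),\\
\dot\eta_i&=A_ix_i+B_iu_i^0,& \eta_i(0)&=x_i(0),\\
\hat\chi_i&=\frac{s_i}{\psi_i-\|s_i\|},& s_i&=B_i^+(x_i-\eta_i).
\end{aligned}
\end{equation}
It is defined where $\|s_i\|<\psi_i$. Without an actuation attack, the state would be the solution $x_i^\circ$ of
\begin{equation}\label{free}
\dot x_i^\circ=\bar A_ix_i^\circ+B_i(u_i^*-K_ix_i^*),\quad x_i^\circ(0)=x_i(0).
\end{equation}

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a3} and \ref{a6} hold, and let $(x_i^*,u_i^*)$ be piecewise continuous and locally bounded. Then the closed loop has a Carath\'eodory solution. Every maximal solution exists on $[0,\infty)$ and satisfies
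\begin{equation}\label{dev}
\|x_i(t)-x_i^\circ(t)\|\le\omega_i\Big(\|B_i\|+\frac{c_i\|A_iB_i\|}{\beta_i-\gamma_i}\Big)\ee^{-\gamma_it}.
\end{equation}
If $\Lambda_i=I$, then also
\begin{equation}\label{effort}
\|\hat\chi_i(t)\|\le\sup_{\tau\le t}\|\chi_i(\tau,x_i(\tau))\|+\beta_i\omega_i.
\end{equation}
\end{theorem}

\textbf{Proof.} We drop the index $i$. Since $s(0)=0$, Carath\'eodory's theorem gives a solution. Let $[0,T)$ be the interval of a maximal one. The derivative of $x-\eta$ is $B(\bar u-u^0)$. Hence $x-\eta$ stays in the range of $B$, and $x-\eta=Bs$. Substituting this into the equation for $\eta$ and subtracting \eqref{free} gives
\begin{equation}\label{var}
x(t)-x^\circ(t)=Bs(t)+\int_0^t\ee^{\bar A(t-\tau)}ABs(\tau)\,{\rm d}\tau.
\end{equation}
As $\|s\|<\psi$, the bound \eqref{dev} holds on $[0,T)$.

Let $T'\le T$ be finite. By \eqref{var}, the signals $x$, $\eta$, and $u^0$ are bounded on $[0,T')$. So $\phi=(\Lambda-I)u^0+\chi$ satisfies $\bar\phi:=\sup_{[0,T')}\|\phi\|<\infty$. Put $\xi=s/\psi$. Then $\hat\chi=\xi/(1-\|\xi\|)$ and
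\[
\psi\dot\xi=B^+B(\phi-\Lambda\hat\chi)+\beta s.
\]
The matrix $B^+B$ is an orthogonal projector that fixes $\xi$. With $\delta$ from Assumption \ref{a6}, it follows that
\[
\psi\,\xi^\T\dot\xi\le\|\xi\|\big(\bar\phi+\beta\omega-\delta\|\hat\chi\|\big)
\]
almost everywhere on $[0,T')$. Now $\|\hat\chi\|$ is a strictly increasing function of $\|\xi\|$ and starts at zero. It cannot increase while it exceeds $(\bar\phi+\beta\omega)/\delta$. Therefore
\begin{equation}\label{chib}
\|\hat\chi(t)\|\le(\bar\phi+\beta\omega)/\delta,\qquad t<T'.
\end{equation}

If $T$ were finite, we could take $T'=T$. Then \eqref{chib} would keep $\|\xi\|$ away from $1$, and the solution would stay in a compact subset of its domain. This contradicts maximality, so $T=\infty$. For $\Lambda=I$ we have $\phi=\chi$ and $\delta=1$, and \eqref{chib} gives \eqref{effort} by continuity. \hfill$\blacksquare$

\begin{remark}
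The bound \eqref{dev} does not depend on the attack, and it can be made arbitrarily small. The adaptive laws of \cite{cui,wang} cannot cover Assumption \ref{a6}. Consider $\dot x=u+\chi$ with zero reference. Any controller that answers the measurement $x(t)=t$ with a locally bounded input $u$, as those laws do, is defeated by the admissible attack $\chi=1-u$. Some singularity, such as the one in \eqref{ctrl}, is therefore needed. \hfill$\square$
\end{remark}

\subsection{Exact Solvability Conditions}
For necessity, we turn a closed family into runs that follower $i$ cannot tell apart. The construction adapts the covering argument of \cite{flm}. In this part, the rules of a protocol may depend on all system matrices, including $S$ and $R$. The links may follow any fixed DoS schedule, or be available at all times.

\begin{lemma}\label{l4}
Let $(\sim_v)$ be closed for $Z_0,\dots,Z_m$ and total at $i$. Choose vectors $x_k^a\in\mathbb R^q$ with $x_k^a=x_k^b$ whenever $a\sim_kb$. Then every well-posed protocol has $m+1$ runs with the same output $y_i(\cdot)$, such that in run $a$ only links in $Z_a$ are falsified, there are no impostors or actuation attacks, and $x_k(0)=x_k^a$ for all $k$.
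\end{lemma}

\textbf{Proof.} Take one copy $(v,\mathcal B)$ of agent $v$ for each class $\mathcal B$ of $\sim_v$, and write $[a]_v$ for the class of $a$. Start the leader copy $(k,[a]_k)$ at $x_k^a$, and start all follower copies at zero.

For a link $\ell:v'\to v$, feed $(v,\mathcal B)$ as follows. If some $b\in\mathcal B$ has $\ell\notin Z_b$, use the signal of $(v',[b]_{v'})$. By \eqref{closed}, this copy does not depend on the choice of $b$. Otherwise, use any copy of $v'$. Fix a solution of the resulting system on $[0,\infty)$.

In run $a$, let each agent $v$ behave as the copy $(v,[a]_v)$. On every link outside $Z_a$, it receives exactly what its neighbor sends in this run. On the links in $Z_a$, the attacker supplies the signals that the copy receives. This is a run of the original network. Since $i$ has only one copy, $y_i$ does not depend on $a$. \hfill$\blacksquare$

\begin{theorem}\label{t4}
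Consider the MAS \eqref{leader}--\eqref{follower} with known $\mathcal G$ and $\mathcal Z$, under Assumptions \ref{a1}--\ref{a6}. Fix a follower $i$ and one of the objectives (H), (W), and (N).
\begin{enumerate}
\item[(a)] If $i$ satisfies the corresponding condition in \eqref{cond}, then the relay observers, the reference generator, and the controller \eqref{ctrl} attain the objective with bound zero. For (W) and (N), the error is $O(\ee^{-\gamma_it})$, with a constant that depends on the run.
\item[(b)] Otherwise, no well-posed protocol attains the objective with a finite bound, even in the absence of DoS and actuation attacks.
\end{enumerate}
\end{theorem}

\textbf{Proof.} (a) After the last update, \eqref{ref} and \eqref{free} give $\frac{\rm d}{{\rm d}t}(x_i^\circ-x_i^*)=\bar A_i(x_i^\circ-x_i^*)$. Together with \eqref{dev}, this shows that $\|y_i-y_i^*\|=O(\ee^{-\gamma_it})$. The claim now follows from Theorem \ref{t2}.

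(b) Suppose that some protocol attains a bound $\bar e<\infty$. We first treat (H) and (W). Let $(m,V)$ be $(r,V_{\rm H})$ or $(d,V_{\rm W})$, respectively, as in Lemma \ref{l3}. Since $i$ is not $m$-resilient, there are $Z_0,\dots,Z_m\in\mathcal Z$ and a closed family that is total at $i$ and at no leader.

Choose affinely independent points $\theta_0,\dots,\theta_m\in V$, and let $\Sigma_a=\co\{\theta_j:j\ne a\}$. These facets are compact and have no common point. Hence there is $\varepsilon>0$ such that, for every $L>0$,
\begin{equation}\label{gap}
z^a\in L\Sigma_a\ \text{for all }a\quad\Longrightarrow\quad\max_a\|z^a-z^0\|\ge\varepsilon L.
\end{equation}
For each leader $k$ and each class $\mathcal B$ of $\sim_k$, pick an index $j\notin\mathcal B$, and set $x_k^a=L\theta_j$ for all $a\in\mathcal B$. Apply Lemma \ref{l4}. In run $a$, all leaders start in $L\Sigma_a$.

For (H), consider the point of the leaders' hull nearest to $y_i(t_n)$ in run $a$. It has the form $R\ee^{St_n}z^a$, where $z^a\in L\Sigma_a$ may depend on $n$. By \eqref{gap} and \eqref{vh}, two of these points are at least $c\varepsilon L$ apart. The output $y_i$ is common to all runs, so letting $n\to\infty$ gives $c\varepsilon L\le2\bar e$.

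For (W), the weights in run $a$ define a fixed point $z^a\in L\Sigma_a$ with $\limsup_{t\to\infty}\|y_i(t)-R\ee^{St}z^a\|\le\bar e$. By \eqref{gap} and \eqref{vw}, we again have $c\varepsilon L\le2\bar e$. In both cases, a large $L$ gives a contradiction.

For (N), there are $Z_0,Z_1\in\mathcal Z$ and a leader $k$ with $\bar\alpha_{ki}>0$ that does not reach $i$ in $\mathcal G-(Z_0\cup Z_1)$. The closed family in the proof of Lemma \ref{l1}(b) is total at $i$ but not at $k$. Apply Lemma \ref{l4} with all leader states zero, except for $x_k^1=L\theta$, where $\theta\in V_{\rm W}$ is a unit vector. The errors $e_i$ of the two runs differ by $\bar\alpha_{ki}LR\ee^{St}\theta$. By \eqref{vw}, $c\bar\alpha_{ki}L\le2\bar e$, which fails for large $L$. \hfill$\blacksquare$

\begin{corollary}\label{c1}
Let the TL be secure, as in \cite{cui}, and let Assumptions \ref{a1}--\ref{a6} hold. Then all containment errors \eqref{err} tend to zero exponentially under the protocol for (N). Each follower needs at most $M$ registers.
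\end{corollary}

\textbf{Proof.} For $\mathcal Z=\{\emptyset\}$, every follower is fully resilient, so Theorem \ref{t4}(a) applies. The only routes are the paths $\pi_\emptyset(k,i)$. Taking them from one breadth-first tree for each leader gives the bound on the registers. \hfill$\blacksquare$

\begin{remark}
Corollary \ref{c1} replaces the ultimate bound of \cite[Theorem 4]{cui} by zero, under weaker assumptions on the attacks. In this secure case, node labels can replace prior knowledge of $\mathcal G$. The twins flood the leader records and the list of incoming weights of each follower. Follower $i$ eventually holds the data of all nodes that reach it, and these determine the weights $\bar\alpha_{ki}$. \hfill$\square$
\end{remark}

\begin{remark}
Suppose that any $f$ links may be falsified, and let $\kappa_i$ be the least number of links whose removal disconnects $i$ from all leaders. By Lemma \ref{l1}, $\kappa_i\ge2f+1$ is necessary for each objective. The inequality $\kappa_i\ge(r+1)f+1$ is sufficient for (H), and $\kappa_i\ge(d+1)f+1$ is sufficient for (W). For scalar outputs $r=1$, so (H) is attainable exactly when $\kappa_i\ge2f+1$, whatever the order of the leaders. \hfill$\square$
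\end{remark}

\section{Examples}
Both examples are analytical. Each has a single follower that satisfies Assumptions \ref{a3} and \ref{a4}, and any $f\ge1$ links may be falsified.

\subsection{Example 1}
Let each of the $M$ leaders have one link to the follower. By Lemma \ref{l1}(a), the follower is $m$-resilient if $M\ge(m+1)f+1$. If $M\le(m+1)f$, split the links into sets $Z_0,\dots,Z_m$ of size at most $f$. Give a leader whose link is in $Z_a$ the two classes $\{a\}$ and $\mathbf I[0,m]\setminus\{a\}$, and give the follower the total relation. This family is closed, so the follower is not $m$-resilient.

The leader aircraft in \cite[Example 2]{cui} obey $\ddot y_k=-0.6y_k$ in $\mathbb R^3$. Here $r=3$ and $d=6$. Thus (H) is attainable exactly when $M\ge4f+1$, and (W) exactly when $M\ge7f+1$. Objective (N) is never attainable on this graph.

The persistent rank can be smaller than $\rank R$. Let the leaders move in the plane at constant velocity, with position and velocity as the output, so that $R=I_4$. Two singular values of $\ee^{St}$ grow like $t$ and two decay like $1/t$. Hence $r=2$, and $3f+1$ leaders suffice for (H). Static leaders in $\mathbb R^4$ would require $5f+1$.

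Under (W) and (N), the final reference is a linear image of a solution of $\dot\zeta=S\zeta$. Under (H), we make no such claim about the size of states and inputs, and bounded inputs can be impossible. Take $f=1$, a follower $\ddot y_i=u_i$, and three leaders with outputs $\sin t$, $-\sin t$, and $\cos t$. Any one leader may be an impostor. So $y_i$ must approach all three pairwise hulls, and hence the median. Near each multiple of $2\pi$, the median is $|\sin t|$. Second differences with step $\tau$ then give $\limsup_{t\to\infty}|u_i|\ge2\tau^{-2}\sin\tau$ for every small $\tau>0$. Thus every protocol that attains (H) with bound zero uses an unbounded input in this run.

\subsection{Example 2}
Now let leader $k$ have $\mu_k\ge1$ parallel links to the follower.

\begin{proposition}\label{p1}
Let $m\ge2$ and $\sum_k\mu_k=(m+1)f$. The follower fails to be $m$-resilient if and only if the numbers $\mu_k$ can be split into $m+1$ groups, each with sum $f$.
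\end{proposition}

\textbf{Proof.} Given such a splitting, let $Z_a$ be the set of links of group $a$, and use the closed family from Example 1.

Conversely, take a closed family that is total at the follower and at no leader. A link outside every $Z_a$ would make the relation at its leader total. So the sets $Z_a$ cover all $(m+1)f$ links, and they are therefore disjoint and of size $f$. Suppose that leader $k$ has links in both $Z_a$ and $Z_b$, where $a\ne b$. Then all indices other than $a$ are equivalent at $k$, and so are all indices other than $b$. Since $m\ge2$, these two sets overlap, so $\sim_k$ is total. This is a contradiction. Hence the links of each leader lie in a single $Z_a$, which gives the splitting. \hfill$\blacksquare$

Take the unstable leaders of \cite[Example 1]{cui}, for which $r=d=2$, and let $f=3$. For $\mu=(2,2,2,1,1,1)$, no protocol attains any of the objectives with a finite bound. For $\mu=(2,2,2,2,1)$, objective (W) is attained with exponentially vanishing error. Both networks have $\kappa_i=9<(d+1)f+1$, and in both the attacker can forge all messages of any chosen leader. So solvability is not determined by $\kappa_i$, and it does not require recovering any given leader.

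Proposition \ref{p1} also shows that deciding $m$-resilience is coNP-complete when $m$, in unary, and $f$ are part of the input. The sets $Z_a$ and a violating closed family form a certificate that can be checked in polynomial time. Hardness follows from the strong NP-completeness of 3-Partition \cite{gj}. That problem asks whether $3n$ integers strictly between $f/4$ and $f/2$, with total $nf$, can be split into $n$ groups of sum $f$.

\section{Conclusions}
For linear agents with local state feedback on a known digraph, we have determined when output containment survives composite attacks that also reach the TL. The answer depends only on the graph, the falsifiable link sets, and two ranks of the leader model. Nonpermanent DoS and the locally bounded actuation attacks of Assumption \ref{a6} do not affect it. For each objective, either zero error is attainable or no ultimate bound independent of the leaders' initial states is.

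The protocol compares real data exactly and uses an unsaturated high-gain input. We have not analyzed measurement noise, input limits, or falsified networks of unknown topology. The exact condition for (H) under a bounded-input requirement also remains open.

\end{document}
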